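# A One-Pass Smoothing Method for Sparse Optimization under Gaussian Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the $\ell_0$-norm over $\{x\ge 0 : Ax\in K\}$, where $A$ is an $m\times n$ standard Gaussian matrix and $K$ is any non-empty closed convex set that does not depend on $A$. Let opt be the optimal value and
$$\varrho=\max_{t>0}\,(1-e^{-t})(1+1/t)=1.2984\ldots$$
For every $\varepsilon>0$ there is a constant $\Gamma$ such that, if $n\ge\Gamma m$, a homotopy method returns with probability at least $1-\varepsilon$ an exactly feasible point with at most $\max\{(\varrho+\varepsilon)\,\mathrm{opt},\ \Gamma\log n\}$ non-zero components. The method reads each column once and decides immediately whether to keep it. For fixed $\varepsilon$, it is a randomized algorithm that solves polynomially many convex programs, which are linear or quadratic when $K$ is a polyhedron. No one-pass method achieves a constant smaller than $\varrho$, whatever its computing power.

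**Mathematics Subject Classification.** 90C26, 90C59, 60D05

**Keywords:** smoothing; sparse optimization; $\ell_0$-norm; random polyhedra; online algorithms

## Introduction

Let $A\in\mathbb R^{m\times n}$ with $m\le n$, and let $K\subset\mathbb R^m$ be a non-empty closed convex set with $0\notin K$. We consider the problem
$$\mathrm{opt}=\min_{x\in F}\|x\|_0,\qquad F=\{x\in\mathbb R^n_+ : Ax\in K\}.\tag{$P_0$}$$
The choice $K=b-\mathbb R^m_+$ gives the polyhedron $Ax\le b$, $x\geq 0$. In the worst case, $(P_0)$ is NP-hard to approximate within any constant factor [1].

Haddou and Migot [9], following [17], attack $(P_0)$ by a homotopy through smooth concave problems. Their convergence theory covers general convex constraints, but it concerns global minimizers, which their algorithm does not compute. On random polyhedra, they compare the output with the $\ell_1$ solution and with the vector used to generate $b$, since the optimum is unknown. This leaves a basic question: on random data with general constraints, how close to opt can a tractable method come?

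For Gaussian $A$, it is well understood when a convex program recovers a planted sparse vector [2, 6]. Less is known without a planted solution. The closest rigorous work concerns a Euclidean ball of fixed relative radius. There, Venkataramanan, Sarkar and Tatikonda [19] show that a greedy choice of columns with decreasing coefficients attains the rate-distortion bound; see also [16]. The non-rigorous replica method has been applied to balls [14] and to homogeneous inequalities [20].

**Example 0.1.** *Let $K$ be the ball of radius $(m/n)^\tau$ around a unit vector, with $\tau>1$ fixed, $m\to\infty$ and $n/m^2\to\infty$. We show in Section 5 that about $m\tau/(1+\tau)$ Gaussian columns suffice, whereas one-pass selection needs about $m(1-e^{-\tau})$. The quotient equals $\varrho$ at $\tau=1.793\ldots$*

Here a *one-pass rule* reads the columns in order and irrevocably keeps or discards each one before seeing the next. It pays for every column kept and chooses the coefficients at the end.

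Our aim is to prove that this example is the worst among all convex sets. For Gaussian $A$, with $n/m$ and $\mathrm{opt}/\log n$ large, we give a tractable one-pass rule with ratio $\varrho+\varepsilon$ for every $K$ (Theorem 4.2). The set may be unbounded, arbitrarily thin, or without interior points. The main idea is to use each kept column twice. It first moves $Ax$ towards the target, because it was selected among many candidates. Its coefficient then remains a free variable, and we prove that selection does not damage this second role.

Section 1 introduces the smoothing and bounds opt from below. Section 2 gives a procedure that reaches any convex set of positive measure. Section 3 estimates the cost of reducing the feasibility error. Section 4 contains the algorithm and the main theorem. Section 5 proves that $\varrho$ is sharp and treats random polyhedra of the type tested in [9].

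## 1 A smoothing method

Throughout, $A$ has independent $N(0,1)$ entries and $K$ is deterministic. The letters $g,g',g_1,g_2$ denote independent standard Gaussian vectors. We write $\gamma$ for their law, $H(Q)=-\log\gamma(Q)$, and $B$ for the Euclidean unit ball. The functions $\phi$ and $\Phi$ are the normal density and distribution function.

Cones are closed and convex. A cone $D$ has polar $D^\circ$, projection $P_D$ and distance function $d_D$. Since $d_D(y)=\max\{\langle\nu,y\rangle:\nu\in D^\circ\cap B\}$, this function is sublinear and 1-Lipschitz.

We apply the smoothing function $1-e^{-t/r}$ of [9] to the constraint violation $t=d_D^2$ instead of the variables. With $r=2/(e^{2\lambda}-1)$, this leads to
$$W_D(\lambda)=-\log \mathbb E\exp\Big(-\tfrac12(e^{2\lambda}-1)\,d_D(g)^2\Big),\qquad\lambda\ge0 .$$
By the conic Steiner formula [13], $d_D(g)^2$ is a mixture of the laws $\chi^2_i$, $0\le i\le m$, whose weights are the intrinsic volumes $v_{m-i}(D)$. Hence
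$$e^{-W_D(\lambda)}=\sum_i v_{m-i}(D)\,e^{-i\lambda}.$$
So $W_D$ is smooth, concave and non-decreasing, with $W_D(0)=0$ and $W_D'(0)=\mathbb E\,d_D(g)^2\le m$. For a uniformly random $k$-dimensional subspace $E$, the Crofton formula [2, Section 5] gives
$$\mathbb P(E\cap D\ne\{0\})\le 2\sum_{i<k}v_{m-i}(D)\le 2e^{k\lambda-W_D(\lambda)}.\tag{1}$$

Let $C$ be the closure of $\mathbb R_+K$, so that $C\neq\mathbb R^m$, and put $W=W_C$. We call $s\in(0,n]$ *admissible* if
$$W(\lambda)\le s(\lambda+L)\quad\text{for all }\lambda\ge0,\qquad\text{where } L=\log(en/s).\tag{2}$$
The right-hand side increases with $s$, and $s=m$ is admissible. Let $s_*>0$ be the least admissible value.

**Proposition 1.1** (Lower bound). *Let $0<\varepsilon<1$ and $L=\log(en/s_*)$. Then*
$$\mathbb P\big(\mathrm{opt}\le(1-\varepsilon)s_*\big)\le 2e^{-\varepsilon s_*(L/2-1)}.$$

*Proof.* Since $(1-\varepsilon/2)s_*$ is not admissible, some $\lambda$ satisfies $W(\lambda)\ge(1-\varepsilon/2)s_*(\lambda+L)$. Let $k=\lfloor(1-\varepsilon)s_*\rfloor$. If $\mathrm{opt}\le k$, the span of some $k$ columns meets $C\setminus\{0\}$. Now sum (1) over the $\binom nk\le\exp((1-\varepsilon)s_*L+\varepsilon s_*)$ supports. □

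We will use the following standard facts.

**(a)** A probability measure with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $\gamma$. This fact, a change of variables and Jensen's inequality give, for $0<t\le1$,
$$\gamma(tQ)\ge t^m\gamma(Q),\qquad \sqrt{2H(Q+v)}\le\sqrt{2H(Q)}+\|v\|.\tag{3}$$

**(b)** A 1-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for the probability that $g$ is at distance at least $t$ from a set of measure at least $1/2$ [11].

**(c)** On convex sets, $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations [7], and $\gamma(Q+\delta B)\le\gamma(Q)+4m^{1/4}\delta$ [3].

**(d)** Let $D\ne\mathbb R^m$ be a cone, $w\in\mathbb R^m$, and $X$ a compact subset of the unit ball of $\mathbb R^k$. The function
$$\Theta(G)=\min_{\nu\in D^\circ,\ \|\nu\|=1}\ \max_{x\in X}\ \langle\nu,Gx-w\rangle$$
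is 1-Lipschitz in the operator norm. For a Gaussian $m\times k$ matrix $G$,
$$\mathbb E\,\Theta(G)\ge\mathbb E\max_{x\in X}\langle g',x\rangle-\mathbb E\,d_D(g+w),\qquad \mathbb E\max_{\|x\|\le1}d_D(Gx)\le\mathbb E\,d_D(g)+\sqrt k .\tag{4}$$
The first inequality is Gordon's comparison theorem [8], applied to $\langle\nu,Gx\rangle+N(0,1)$ and $\langle g,\nu\rangle+\langle g',x\rangle$. The second is Chevet's inequality [11].

## 2 Convergence

For a closed convex set $Q$, a vector $a$ and $u\ge0$, put
$$Q_u(a)=\cosh u\cdot Q-\sinh u\cdot a.$$
This is the target that remains after a step $a\tanh u$, rescaled by $\cosh u$. The mean of $\gamma(Q_u(g))$ is $\gamma(Q)$. Spending Gaussian noise in steps in this way is familiar from [18, 19]. The next theorem quantifies the gain from selecting $a$. Its reduction to one dimension is a classical use of Ehrhard's inequality; see for instance [15].

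**Theorem 2.1** (Gain of one column). *Let $z>0$, $q=\Phi(-z)$ and $\cosh U=14m/q$. If $0<\gamma(Q)\le q/2$, there is $u\in(0,U]$ such that*
$$\mathbb P\big(\gamma(Q_u(g))\ge e^{z^2/2}\gamma(Q)\big)\ge q .$$

*Proof.* Put $p=\gamma(Q)$, $f_u(a)=\gamma(Q_u(a))$ and
$$I(u)=\sup\Big\{\int_E f_u\,d\gamma:\ \gamma(E)\le q\Big\}.$$
The map $u\mapsto f_u$ is continuous in $L^1(\gamma)$, so $I$ is continuous. Also $I(0)=qp<p/2$.

Take $E=\tanh U\cdot Q+(\sqrt{2m}/\cosh U)B$. By (c), and by (3) applied to the complement of $Q$,
$$\gamma(E)\le p+m(1-\tanh U)+6m/\cosh U\le q .$$
Let $a$ be standard Gaussian and $Y=a\tanh U+g/\cosh U$. Then $a=Y\tanh U+g'/\cosh U$ with $g'$ standard Gaussian and independent of $Y$. Hence
$$I(U)\ge\mathbb P(Y\in Q,\ a\in E)\ge p\,\mathbb P(\|g'\|^2\le2m)\ge p/2 .$$
We can therefore fix $u\in(0,U]$ with $I(u)=p/2$.

The function $f_u$ is positive, and it is log-concave by Prékopa's theorem. By (c), its quantile function
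$$\psi(y)=\max\{v:\gamma(\log f_u\ge v)\ge\Phi(-y)\}$$
is concave. It is non-decreasing and maps $N(0,1)$ to the law of $\log f_u(g)$. Thus $e^\psi\phi$ has integral $p/2$ on each side of $z$. By concavity, $\psi(y)\le\psi(z)+z(y-z)$ on at least one side. Integrating over that side gives $p/2\le\frac12e^{\psi(z)-z^2/2}$, which is the claim. □

**Conventions for the rest of Sections 2–4.** We fix $\varepsilon\in(0,1/100)$ and an admissible $s$, with $L=\log(en/s)$. Constants in $O(\cdot)$ depend only on $\varepsilon$. The notation $o(\cdot)$ refers to $\min(L,s/L)\to\infty$, uniformly in all other data, and we assume this minimum is large enough. We set
$$z^2/2=L-2\log L,\qquad q=\Phi(-z),\qquad \omega=\frac{q}{100(m+2sL)} .$$
Since $q\ge\phi(z)/(1+z)$, we have $q/2\ge Ls/n$.

**[Reach($Q$)]** Start from $x=0$ and $r=1$. With $Q'=(Q-Ax)/r$, treat each unread column $a$ as follows.

1. If $a\in Q'$, keep it with coefficient $r$ and stop.
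2. Otherwise, look for $u\in\omega\mathbb N\cap[0,U]$ with $H(Q'_u(a))\le H(Q')-z^2/2+1$. If there is one, keep $a$ with coefficient $r\tanh u$ and replace $r$ by $r/\cosh u$.
3. Otherwise, discard $a$.

**Proposition 2.1.** *Let $Q$ be closed and convex with $H(Q)\le2sL$. Given the past, each column is kept with probability at least $Ls/n$. The procedure stops after keeping at most $H(Q)/L+o(s)$ columns, and then $x\ge0$ and $Ax\in Q$.*

*Proof.* Step 2 replaces $Q'$ by $Q'_u(a)$, so it lowers $H(Q')\geq 0$ by at least $L-3\log L$. This gives the count. Step 1 gives $Ax\in Q$.

If $\gamma(Q')\ge q/2$, step 1 applies with probability at least $q/2$. Otherwise, take $u$ from Theorem 2.1. With probability at least $q/2$, both $H(Q'_u(a))\le H(Q')-z^2/2$ and $\|a\|^2\le2m/q$ hold. For a grid point $u'\in[u-\omega,u]$,
$$Q'_{u'}(a)=\frac{\cosh u'}{\cosh u}\,Q'_u(a)+\frac{\sinh(u-u')}{\cosh u}\,a .$$
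By (3), passing from $u$ to $u'$ raises $H$ by at most
$$m\omega+2\omega\|a\|\sqrt{4sL+2}+2\omega^2\|a\|^2\le1/2.$$
So the column is kept. □

## 3 Error estimates

The first lemma shows that $W_D(\lambda)$ is the cost of dividing the distance to $D$ by about $e^\lambda$.

**Lemma 3.1.** *Let $D$ be a cone, $v\in\mathbb R^m$, $\lambda\ge1$ and $J\ge W_D(\lambda)+1$. Then $Q=\{y:d_D(y+v)\le2e^{-\lambda}\sqrt J\}$ satisfies*
$$\sqrt{2H(Q)}\le\sqrt{2J}+d_D(v).$$

*Proof.* Let $\delta=2e^{-\lambda}\sqrt J$. Since $(e^{2\lambda}-1)\delta^2/2\ge J$, we have $e^{1-J}\le e^{-W_D(\lambda)}\le\gamma(D+\delta B)+e^{-J}$. Hence $H(D+\delta B)\le J$. The set $Q$ contains $D+\delta B-(v-P_Dv)$, so (3) applies. □

The second lemma finds a point near which $D$, seen at scale $e^{-\lambda}$, behaves like at most $W_D'(\lambda)$ equations. The proof adapts an argument of Hargé [10].

**Lemma 3.2.** *Let $c_D(\lambda)$ be the mean of the probability measure proportional to $\exp(-\frac12(e^{2\lambda}-1)d_D^2)\,\gamma$. Then*
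$$\|c_D(\lambda)\|^2\le2W_D(\lambda),\qquad \mathbb E\,d_D\big(g+e^\lambda c_D(\lambda)\big)^2\le W_D'(\lambda).$$

*Proof.* The measure has relative entropy at most $W_D(\lambda)$, so (a) gives the first bound.

Let $Y$ be $e^\lambda$ times a sample of this measure. Differentiating $W_D$ gives $W_D'(\lambda)=\mathbb E\,d_D(Y)^2$. The density of $Y$ is proportional to $e^{-V}$, where
$$2V(y)=e^{-2\lambda}\|y\|^2+(1-e^{-2\lambda})\,d_D(y)^2,\qquad e^{-2\lambda}I\preceq\nabla^2V\preceq I .$$
Caffarelli's theorem [4, 5] states that the Brenier map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{\beta/\alpha}$-Lipschitz if $\nabla^2V_1\preceq\beta I$ and $\nabla^2V_2\succeq\alpha I$. So the Brenier map from $\gamma$ to the law of $Y$ is Lipschitz, and its inverse is 1-Lipschitz. It therefore equals $\mathrm{id}+\nabla\psi$ with $\psi$ convex.

Let $f(y)=d_D(y+\mathbb EY)^2$. By convexity,
$$\mathbb E\,d_D(Y)^2=\mathbb Ef\big(g+\nabla\psi(g)-\mathbb E\nabla\psi(g)\big)\ge\mathbb Ef(g)+\sum_i\mathrm{Cov}\big(\partial_if(g),\partial_i\psi(g)\big).$$
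By the Gaussian covariance identity, the last sum equals
$$\int_0^1\mathbb E\,\mathrm{tr}\big[\nabla^2f(g)\,\nabla^2\psi(tg+\sqrt{1-t^2}\,g')\big]\,dt,$$
which is non-negative because both Hessians are positive semidefinite. □

For $S\subset\{1,\dots,n\}$, let $D_S$ be the closure of $C-A_S\mathbb R_+^S$, and write $d_S$, $W_S$, $P_S$ for the associated objects. Thus
$$d_S(y)=\inf_{x\ge0}d_C(y+A_Sx)$$
is the error left after optimizing the coefficients in $S$. The next theorem is the central estimate. It says that $j$ columns remove almost $j$ equations, however they were selected.

**Theorem 3.1** (Selected columns remain free variables). *Fix $w\in\mathbb R^m$ and $N\le2s/\varepsilon$ with $\mathbb E\,d_C(g+w)^2\le N$, and an integer $1\le j\le2s$. With probability $1-o(1)$, every $S$ with $|S|=j$ and $d_S(-w)\le3\sqrt{s/\varepsilon}$ satisfies*
$$W_S(\lambda)\le\big((N-j)_++2\varepsilon s\big)\lambda+O(s\sqrt L),\qquad 0\le\lambda\le L .$$

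*Proof.* We proceed in four steps.

*Step 1: unselected columns.* Let $k=\lceil(N-j)_++\varepsilon s\rceil$, so that $N+\varepsilon s\le j+k=O(s)$. Let
$$X=\{\xi\in\mathbb R^{j+k}:\|\xi\|\le1,\ \|\xi\|_\infty\le M/\sqrt s\}.$$
Clipping the coordinates of $g'$ and normalizing shows that $\mathbb E\max_X\langle g',\xi\rangle/\sqrt{j+k}\to1$ as $M,s\to\infty$. We can thus fix $M$ and $\eta>0$, depending only on $\varepsilon$, such that this expectation is at least $\sqrt N+3\eta\sqrt s$.

Define $\Theta$ as in (d) from $C$, $w$ and $X$. Let $G,G'$ be independent Gaussian matrices with $j$ and $k$ columns. By (4) and (b), $\Theta([G,G'])\ge2\eta\sqrt s$ with probability at least $7/8$. Call $G$ *good* if this holds with probability at least $3/4$ over $G'$. The good matrices have measure at least $1/2$.

*Step 2: selection is a small perturbation.* There are at most $e^{2sL}$ sets of size $j$. By (b), with probability $1-o(1)$ they all satisfy
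$$A_S=G+\Delta\ \text{ with $G$ good and }\|\Delta\|_F\le3\sqrt{sL},\qquad d_C(A_S\mathbf 1/\sqrt j+w)\le\sqrt N+3\sqrt{sL}.\tag{5}$$
Fix such an $A$, and a set $S$ with $d_S(-w)\le3\sqrt{s/\varepsilon}$. The singular value decomposition gives $\Delta=\Delta_1+\Delta_2$ with
$$\operatorname{rank}\Delta_1\le\varepsilon s,\qquad\|\Delta_1\|\le3\sqrt{sL},\qquad\|\Delta_2\|\le3\sqrt{L/\varepsilon}\le\eta\sqrt s .$$
So $\Theta([A_S-\Delta_1,G'])\ge\eta\sqrt s$ with probability at least $3/4$ over $G'$. On this event, for every $\|\zeta\|\le\eta\sqrt s$ there is $(x,x')\in X$ with
$$w+\zeta+(A_S-\Delta_1)x+G'x'\in C.\tag{6}$$
Indeed, otherwise a unit vector of $C^\circ$ strictly separates these points from $C$. As $X=-X$, this would give $\Theta<\|\zeta\|$.

*Step 3: removing the auxiliary variables.* Since $d_S(g)\le d_C(g+w)+d_S(-w)$, we have
$$W_S'(0)=\mathbb E\,d_S(g)^2=O(s).\tag{7}$$
By (4) and Markov's inequality, there is $R=O(1)$ such that, with probability at least $1/2$ over $(g,G')$, the event of Step 2 holds together with
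$$d_S(g)\le R\eta\sqrt s,\qquad\max_{\|x'\|\le1}d_S(G'x')\le R\sqrt s .$$
Apply (6) to $\zeta=(g-P_Sg)/R$. With $x_0=M\mathbf 1/\sqrt s$ we have $x+x_0\ge0$, so $-A_S(x+x_0)\in D_S$. Adding this vector and $P_Sg/R$ to (6) gives
$$g/R+G'x'+w-A_Sx_0-\Delta_1x\in D_S .$$

Let $\theta=e^{-\lambda}/L$. Round $x'$ and $\Delta_1x/(3\sqrt{sL})$ to $\theta$-nets of the unit balls of $\mathbb R^k$ and of the range of $\Delta_1$. There are at most $(3/\theta)^{k+\varepsilon s}$ outcomes. Hence some fixed $x_1'$ and $y_1$, with $\|y_1\|\le3\sqrt{sL}$, satisfy
$$\mathbb P\Big(d_S(g/R+G'x_1'+w-A_Sx_0-y_1)\le\theta\,(R\sqrt s+3\sqrt{sL})\Big)\ge\tfrac12(\theta/3)^{k+\varepsilon s}.$$
Now $g/R+G'x'_1$ has the law of $\sigma g$ for some $\sigma\ge1/R$. Put $v=(w-A_Sx_0-y_1)/\sigma$ and $Q=\{y:d_S(y+v)\le e^{-\lambda}\sqrt s\}$. Then
$$H(Q)\le(k+\varepsilon s)\lambda+O(s\log L),\qquad d_S(-v)=O(\sqrt{sL}).\tag{8}$$
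The second bound follows from sublinearity, (5) and the assumption on $d_S(-w)$.

*Step 4: removing the shift.* Apply Lemma 3.1 to $D_S$ and $-v/L$, with parameter $2\log L$. By (7) we may take $J=O(s\log L)$. So $d_S(Lg_1-v)\le\sqrt s$ with probability at least $e^{-O(s\log L)}$.

On that event, $Lg_1\in v+\zeta+D_S$ for some $\|\zeta\|\le\sqrt s$. Hence $d_S(Lg_1+g_2)\le e^{-\lambda}\sqrt s$ whenever $g_2\in Q-\zeta$. By (3) and (8), $H(Q-\zeta)\le H(Q)+O(s\sqrt L)$. As $Lg_1+g_2$ has the law of $\sqrt{1+L^2}\,g$, we get
$$\mathbb P\big(d_S(g)\le e^{-\lambda}\sqrt s\big)\ge\exp\big(-(k+\varepsilon s)\lambda-O(s\sqrt L)\big).$$
On this last event the integrand defining $W_S(\lambda)$ is at least $e^{-s/2}$, and the result follows. □

## 4 Algorithm

Put $h=\varepsilon^2$ and, for $\ell\ge0$,
$$\lambda_\ell=(\varepsilon+\ell h)L,\qquad r_\ell=e^{-\lambda_\ell},\qquad N_\ell=W'(\lambda_\ell),\qquad c_\ell=c_C(\lambda_\ell).$$
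Put also $r_{-1}=L$. By concavity and (2), $N_\ell\le N_0\le2s/\varepsilon$. Define budgets by
$$j_0=\lceil W(\lambda_0)/L+\varepsilon s\rceil,\qquad j_{\ell+1}=\lceil j_\ell+h(N_\ell-j_\ell)+3\varepsilon hs\rceil,\tag{9}$$
up to the first index $\ell_*$ with $j_{\ell_*}\ge N_{\ell_*}$. Each step adds at least $3\varepsilon hs$, so $\ell_*\le\varepsilon^{-4}$. Let
$$c=\sum_{\ell\le\ell_*}P_Cc_\ell.$$
By Lemma 3.2, $\|c\|=O(\sqrt{sL})$. None of these quantities depends on $A$.

**[OnePass]** The set $S$ of kept columns is initially empty.

1. For $\ell=0,\dots,\ell_*$, run Reach on $Q^\ell=\{y:d_S(r_{\ell-1}y-c)\le r_\ell\sqrt s\}$. Add its columns to $S$, then keep the next columns until $|S|=j_\ell$.
2. Let $c'=c_{D_S}(L/2)$. Run Reach on $\{y:d_S(y-c')\le2e^{-L}\sqrt{3\varepsilon sL}\}$ and add its columns to $S$.
3. Keep the next $\lceil32\varepsilon s\rceil$ columns.

The algorithm fails if it runs out of columns, exceeds a budget, would keep more than $2s$ columns, or calls Reach on a set with $H>2sL$. The number of columns it keeps is governed by
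$$T(\lambda)=\frac1L\int_0^\lambda e^{-(\lambda-\mu)/L}\,W'(\mu)\,d\mu,\qquad T_*=\sup_{\lambda\ge0}T(\lambda).$$

**Theorem 4.1.** *Let $C\ne\mathbb R^m$ be any cone and let $s$ be admissible for it. With probability $1-o(1)$ as $\min(L,s/L)\to\infty$, OnePass ends with*
$$D_S=\mathbb R^m,\qquad |S|\le T_*+60\varepsilon s\le(\varrho+60\varepsilon)s .$$

*Proof.* We first bound the budgets, then follow the algorithm.

*The budgets.* The kernel in $T$ increases with $\mu$, while $W'$ does not increase. With $t=\lambda/L$, Chebyshev's integral inequality and (2) give
$$T(\lambda)\le\frac{1-e^{-t}}t\cdot\frac{W(\lambda)}L\le\frac{(1-e^{-t})(1+t)}t\,s\le\varrho s .$$
Let $E_\ell=j_\ell-T(\lambda_\ell)$ and $\beta=1-e^{-h}$. Since $T(\lambda_0)\ge e^{-\varepsilon}W(\lambda_0)/L$, we have $E_0\le4\varepsilon s$. Using $(h-\beta)N_0\le\varepsilon hs$, we also have
$$T(\lambda_{\ell+1})\ge(1-\beta)T(\lambda_\ell)+\beta N_{\ell+1},\qquad j_{\ell+1}\le(1-\beta)j_\ell+\beta N_\ell+5\varepsilon hs .$$
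Thus $E_{\ell+1}\le(1-\beta)E_\ell+\beta(N_\ell-N_{\ell+1})+5\varepsilon hs$. Iterating gives $E_\ell\le4\varepsilon s+hN_0+5\varepsilon hs/\beta\le12\varepsilon s$. Therefore
$$j_\ell\le T_*+12\varepsilon s\le2s.\tag{10}$$

*The supply of columns.* Extend $A$ to an infinite sequence of columns. By Proposition 2.1, the expected number read is $O(n/L)$. So the first $n$ suffice with probability $1-o(1)$. By Lemma 3.2 and (10), we may also assume the conclusion of Theorem 3.1 for the $O(1)$ triples $(w,N,j)=(c_\ell/r_\ell,N_\ell,j_\ell)$.

*Part 1.* We show by induction that stage $\ell$ respects its budget and ends with
$$d_S(-c)\le r_\ell\sqrt s.\tag{11}$$
Once Reach has found $Ax\in Q^\ell$ with $x\ge0$, inequality (11) holds for the enlarged $S$. So only the budget needs checking.

For $\ell=0$, apply Lemma 3.1 with $v=-c/L$ and $\lambda=\lambda_0+2\log L$. Since $W(\lambda)\le W(\lambda_0)+2N_0\log L$, it gives $H(Q^0)\le W(\lambda_0)+O(s\sqrt L)$. Hence Reach keeps at most $j_0$ columns.

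Suppose stage $\ell$ is complete, and let $w=c_\ell/r_\ell$. Jensen's inequality gives $d_C(w)\le\sqrt{N_\ell}$. Since $c-P_Cc_\ell\in C$, (11) yields
$$d_S(-w)\le d_S(-c)/r_\ell+d_C(w)\le3\sqrt{s/\varepsilon}.$$
So Theorem 3.1 applies to $S$. If $\ell<\ell_*$, combine it with Lemma 3.1 for $v=-c/r_\ell$ and $\lambda=hL+\log L$. This gives
$$H(Q^{\ell+1})\le(N_\ell-j_\ell+2\varepsilon s)hL+O(s\sqrt L).$$
By (9) and Proposition 2.1, Reach keeps at most $j_{\ell+1}-j_\ell$ columns.

*Part 2.* After stage $\ell_*$, Theorem 3.1 gives $W_S(L)+1\le3\varepsilon sL$. By concavity and Lemma 3.2,
$$\|c'\|^2\le6\varepsilon sL,\qquad\mathbb E\,d_S(g+e^{L/2}c')^2\le6\varepsilon s .$$
By Lemma 3.1 the target set has $H\le12\varepsilon sL$, so at most $13\varepsilon s$ columns are kept. Afterwards $e^{L/2}d_S(-c')=o(\sqrt s)$, and hence $\mathbb E\,d_S(g)\le3\sqrt{\varepsilon s}$.

*Part 3.* Let $G$ hold the last columns, which are independent of the past. We may assume that $D_S\ne\mathbb R^m$ before they are added. Apply (4) with $w=0$ and $X$ the non-positive part of the unit ball. It gives
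$$\mathbb E\,\Theta(G)\ge(4-o(1))\sqrt{\varepsilon s}-3\sqrt{\varepsilon s}.$$
By (b), $\Theta(G)>0$ with probability $1-o(1)$. Then no non-zero $\nu\in D_S^\circ$ has $G^{\mathsf T}\nu\ge0$. The final cone has trivial polar, so it equals $\mathbb R^m$. The bound on $|S|$ follows from (10). □

**Theorem 4.2** (Approximation of the sparsest point). *For every $\delta>0$ there is $\Gamma$ with the following property. Let $n\ge\Gamma m$, let $A$ be standard Gaussian, and let $K\not\ni0$ be any deterministic non-empty closed convex set. With probability at least $1-\delta$, the set $S$ kept by OnePass, with suitable parameters, supports a point of $F$ and satisfies*
$$|S|\le\max\{(\varrho+\delta)\,\mathrm{opt},\ \Gamma\log n\}.$$

*Proof.* Choose $\varepsilon$ small in terms of $\delta$, then $\Gamma_0$ large, and take $s=\max\{s_*,\Gamma_0\log n\}$. Since $s_*\le m$, both $L$ and $s/L$ are at least $\Gamma_0$ once $\Gamma$ is large. Theorem 4.1 applies. If $s=s_*$, Proposition 1.1 gives the ratio. Otherwise $|S|\le2\Gamma_0\log n$.

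The convex set $\mathbb R_+K-A_S\mathbb R_+^S$ is dense in $\mathbb R^m$, so it equals $\mathbb R^m$. Take $y_0\in K$ and write $-y_0=ty-A_Sx$ with $t\ge0$, $y\in K$ and $x\ge0$. Then
$$A_S\,\frac{x}{1+t}=\frac{y_0+ty}{1+t}\in K.\qquad\square$$

**Proposition 4.1** (Cost). *For fixed $\delta$, Theorem 4.2 holds for a randomized implementation using polynomially many operations on real numbers, polynomially many projections onto the cones $D_S$, and one final convex feasibility problem. When $K$ is a polyhedron, these are convex quadratic programs and one linear program.*

*Proof.* We use the algorithms of [12]. Consider a log-concave function on a convex body with known inner and outer balls, both given by oracles. It can be integrated to relative error $\alpha$, and sampled to total variation $\alpha$, in randomized time polynomial in the dimension, $1/\alpha$, the ratio of the radii, and the oscillation of its logarithm. Repetition makes the failure probability negligible.

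The quantities $W(\lambda)$, $N_\ell$, $c_\ell$ and $c'$ are integrals or moments of the densities in Lemma 3.2, with $e^\lambda\le n^{O(1)}$. They can be computed to any inverse polynomial accuracy, which the slack in the proof of Theorem 4.1 absorbs. By monotonicity and concavity, checking (2) at $O(1)$ points of $[0,L/\varepsilon]$ verifies it up to a factor $1+\varepsilon$. Bisection thus finds an admissible $s$ within a factor $1+5\varepsilon$ of the value used in Theorem 4.2, which suffices.

The grid in Reach has polynomial size. Each set tested is a translate of $D_S+\rho B$ with $\rho\ge n^{-O(1)}$. It can be rejected if its distance to the origin exceeds $2\sqrt{sL}$, since then $H>2sL$. Otherwise, truncate it at a polynomial radius and compute $H$ within $1/4$. The proof of Proposition 2.1 leaves a margin of $1/2$ for this error. □

**Remark 4.1** (Signs). The proof of Proposition 1.1 does not use $x\ge0$. So Theorem 4.2 remains true if opt is defined with variables of arbitrary sign.

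## 5 Two families of instances

We first prove the claims of Example 0.1.

**Theorem 5.1** (Sharpness for one-pass rules). *Fix $\tau>1$ and a small $\eta>0$. Let $m\to\infty$ with $n/m^2\to\infty$, and put $\Lambda=\log(n/m)$. Suppose that, for a unit vector $b$,*
$$b+e^{-\tau\Lambda}B\subset K\subset b+e^{-(\tau-o(1))\Lambda}B .$$

1. *A one-pass rule keeping at most $(1-e^{-\tau}-\eta)m$ columns obtains a feasible support with probability $o(1)$.*
2. *With probability $1-o(1)$, $\mathrm{opt}\le(\frac\tau{1+\tau}+\eta)m$.*

*Proof.* Let $V\not\ni b$ be a subspace of dimension $j\le m-2$. The ratio $\sigma=\operatorname{dist}(b,V+\mathbb Rg)/\operatorname{dist}(b,V)$ has density proportional to $t^{m-j-2}(1-t^2)^{-1/2}$ on $(0,1)$. Hence
$$\mathbb P(\sigma\le t)\le t^{m-j-1}.\tag{12}$$

*Claim 1.* Let $k=\lfloor(1-e^{-\tau}-\eta)m\rfloor$. Suppose $j_i$ columns have been kept when column $i$ is read, and let $\sigma_i$ be the corresponding ratio. By (12), $Z_i=-(m-j_i-1)\log\sigma_i$ satisfies $\mathbb P(Z_i>t)\le e^{-t}$. The final span $V$ obeys
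$$-\log\operatorname{dist}(b,V)\le\Lambda\sum_{j<k}\frac1{m-j-1}+\frac1{m-k}\sum_{i\le n}(Z_i-\Lambda)_+ .$$
The first term is at most $(\tau-\eta')\Lambda$ for a constant $\eta'>0$. The second has mean at most $m/(m-k)=O(1)$. So $V$ misses $K$ with probability $1-o(1)$.

*Claim 2.* Now let $k=\lfloor(\frac\tau{1+\tau}+\eta)m\rfloor$ and $d=m-k$. Both $d$ and $k-d$ are of order $m$. Form $k$ disjoint groups of $M=\lfloor n/k\rfloor$ columns, and consider supports with one column from each group. Call a support *close* if its span is within $\rho=e^{-\tau\Lambda}$ of $b$. Call it *good* if, in addition, the projection of $b$ has positive coefficients. A good support carries a point of $F$. We apply the second moment method to their number.

The squared distance has law $\mathrm{Beta}(d/2,k/2)$. Its distribution function $\Psi$ is such that $\Psi(t)/t^{d/2}$ is non-increasing. So the probability $P=\Psi(\rho^2)$ of being close satisfies
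$$P\ge\rho^d\ge M^{-(1-\eta'')k}$$
for a constant $\eta''>0$. By symmetry under sign changes of the columns, a support is good with probability $2^{-k}P$.

Take two supports with $j$ common columns, and let $Y$ be the distance from $b$ to the span of these columns. Given them, the two supports are close independently. Each has probability at most $\Psi(\rho^2/Y^2)\le\min(1,Y^{-d}P)$. At most one of the $2^{2k-j}$ sign patterns makes both good.

Let $R_j$ be the probability that both are good, divided by $(2^{-k}P)^2$. For $0\le\alpha\le\min(2d,m-j-1)$, inequality (12) gives
$$R_j\le2^jP^{\alpha/d-2}\,\mathbb EY^{-\alpha}\le2^jP^{\alpha/d-2}\prod_{i=1}^j\frac{m-i}{m-i-\alpha}.$$

- If $j\le(k-d)/2$, take $\alpha=2d$. Then $R_j\le C_1^j$ for a constant $C_1$.
- Otherwise, take $\alpha=\min(2d,m-j-1)$. The product is at most $2^m$, and $2-\alpha/d\le j/k+1/d$ because $k\ge d$. Then $R_j\le4^mM^{(1-\eta'')j+O(1)}$.

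A fraction at most $\binom kjM^{-j}$ of the pairs share $j$ columns, and disjoint supports are independent. The relative variance is therefore at most
$$\sum_{j\ge1}\binom kjM^{-j}R_j\le e^{C_1k/M}-1+8^mM^{-\eta''(k-d)/2+O(1)}=o(1).$$
Chebyshev's inequality concludes the proof. □

Taking $\tau=1.793\ldots$ and $\log n=o(m)$ shows that no one-pass rule satisfies Theorem 4.2 with a constant below $\varrho$. This holds already for polyhedra: if also $\log n/\log m\to\infty$, then $K$ may be a cube.

The loss $\varrho$ need not occur on a given instance. The next result concerns polyhedra generated as in the experiments of [9], with equations also allowed.

**Corollary 5.1** (Random polyhedra). *Fix $x^\natural\ge0$ and let $b=Ax^\natural$. Consider the points $x\ge0$ that satisfy $Ax\le b$, with equality in $m_1$ prescribed rows. Put $m_2=m-m_1$ and*
$$s_0=\max\{m_1,\ m_2/\log_2(n/m)\}.$$
*Suppose $n/m\to\infty$ and $m/\log^2n\to\infty$, and fix $\delta>0$. With probability $1-o(1)$, every feasible point other than $x^\natural$ has at least $(1-\delta)s_0$ non-zero components, and OnePass yields a feasible point with at most $(1+\delta)s_0$.*

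*Proof.* Use the cone $C=\{0\}^{m_1}\times\mathbb R_-^{m_2}$, for which
$$W(\lambda)=m_1\lambda+m_2\log\frac2{1+e^{-\lambda}}.$$
The value $s=s_0$ is admissible, with $L\sim\log(n/m)$ and $s/L\to\infty$. Moreover,
$$T(\lambda)\le(1-e^{-\lambda/L})\,m_1+e^{-\lambda/L}\,\frac{m_2}L\int_0^\infty\frac{e^{\mu/L}}{1+e^\mu}\,d\mu\le(1+o(1))s_0 .$$
Theorem 4.1 gives a set $S$ of the required size with $C-A_S\mathbb R^S_+=\mathbb R^m$. It supports a feasible point for every right-hand side.

Let $k=\lfloor(1-\delta)s_0\rfloor$. If a feasible $x\ne x^\natural$ is supported on a given set of size $k$, then $x-x^\natural$ lies in a fixed subspace of dimension at most $k+1$. Almost surely $A$ is injective on this subspace, and its image is uniformly distributed. Since $A(x-x^\natural)\in C$, inequality (1) bounds the total probability by $2\binom nke^{(k+1)\lambda-W(\lambda)}$. This tends to zero if we let $\lambda\to\infty$ when $s_0=m_1$, and take $\lambda=\sqrt L$ otherwise. □

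## 6 Conclusion and Outlook

For a Gaussian matrix with $n/m$ and $\mathrm{opt}/\log n$ large, the sparsest solution of any convex constraint can be approximated within $1.2984\ldots+\varepsilon$ by solving polynomially many convex programs. This constant is exactly the worst-case price of selecting the columns in one pass.

Three questions remain. Theorem 5.1 does not cover algorithms that revisit columns, and we do not know whether one of them beats $\varrho$ in polynomial time. We have not shown that $T_*$ is the exact one-pass threshold for each individual $K$. Finally, $\Gamma$ is very large, so our results do not reach the moderate ratios $n/m$ tested in [9].
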